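# Log-Concave Bayes Rules Stop Being Persistent at $p\approx m^2$, Unless the Prior Sees the Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lassoes, the group lasso and the RING lasso treat $n$ sparse regressions, each with $m$ observations and $p$ variables. Each is a posterior mode under a symmetric log-concave prior. We ask how far their guarantees extend to the Bayes rule, which is the posterior mean. Take a Gaussian design and coefficient vectors of $\ell_1$ norm at most $b$, with $1\le b\le\sqrt p$. If $m\le cb\sqrt p$, no symmetric log-concave prior gives a persistent rule, even when the prior of each group is fitted to all the other groups. A Laplace prior succeeds once $m/(b\sqrt p)\to\infty$. The group lasso and RING lasso priors need $m\ge c\sqrt{sp}$ even when all groups use the same $s$ variables. In contrast, a log-concave prior that depends on the design can reproduce any continuous odd estimator on the null space of the design. Its posterior mean can then be persistent for almost exponentially large $p$.

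> "Oft expectation fails, and most oft there / Where most it promises." W. Shakespeare

## 1 Introduction

Let $n$ regressions be observed side by side,
$$Y_i=X_i\beta_i+\varepsilon_i,\qquad i=1,\dots,n,$$
where $\beta_i\in\mathbb R^p$ and $X_i\in\mathbb R^{m\times p}$. All entries of the $X_i$ and $\varepsilon_i$ are independent $N(0,1)$. Write $\mathcal B=(\beta_1,\dots,\beta_n)$, and let $|\cdot|$ be the Euclidean or Frobenius norm. The average excess prediction error is
$$L(\hat{\mathcal B},\mathcal B)=\frac1n\sum_{i=1}^n|\hat\beta_i-\beta_i|^2 .$$
Following Greenshtein and Ritov [9], a procedure is *persistent* over a sequence of parameter sets if $L\to0$ in probability, uniformly over these sets. Our main example is
$$\Theta(b)=\{\mathcal B:\max_i\|\beta_i\|_1\le b\}.$$

Bochkina and Ritov [2] study three estimators for such compound problems: the lassoes, the group lasso and the RING lasso. They interpret them as posterior modes under priors proportional to
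$$\exp\Big\{-\lambda\sum_i(1+\|\beta_i\|_1)^\alpha\Big\},\qquad \exp\{-\lambda\|\mathcal B\|_{2,1}\},\qquad \exp\{-\lambda|||\mathcal B|||_1\}.\tag{1}$$
Here $\alpha\ge1$, $\|\mathcal B\|_{2,1}$ is the sum of the Euclidean norms of the rows, and $|||\mathcal B|||_1$ is the trace norm. Their persistence bounds for the lassoes depend on $p$ only through $\log p$. They also hold that a prior should not depend on how much data will be collected, and for this reason they propose taking $\alpha>2$.

A statistician who believes one of these priors and is charged the loss $L$ reports the posterior mean. We determine, up to constants, how far persistence over $\Theta(b)$ extends to that estimator.

In Section 2 the groups are unrelated. For fixed $b$, persistence ends when $p$ is of order $m^2$. No choice of $\alpha$, $\lambda$ or $n$ moves this limit, and neither does any other symmetric log-concave prior. In Section 3 the groups share their variables, as the group lasso and the RING lasso assume, and the same barrier appears. In Section 4 we remove the barrier by letting the prior depend on the design.

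The closest earlier results concern particular priors. Castillo, Schmidt-Hieber and van der Vaart [4, Theorem 7] show that the Laplace posterior is too spread out in the normal means model. See also Bhattacharya et al. [1] and, for predictive densities, Ročková [18]. Dalalyan, Grappin and Paris [6] note that the Laplace posterior mean is suboptimal in that model too, and recover the lasso's bounds by lowering the temperature. Greenshtein [8] discusses the lack of persistence of ridge regression. Celentano and Montanari [5] bound a whole class of convex penalties, but treat modes, with $p$ proportional to $m$.

We know of no earlier lower bound for the posterior means of all symmetric log-concave priors when $m\ll p$. Section 4 shows that such a bound cannot come from the spread of the posterior, nor from any argument that fixes the design first.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. A law is called SLC if it has a symmetric (even) log-concave density. Proofs are collected in the Appendix.

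## 2 The lassoes prior and its relatives

### 2.1 Prediction error of the Bayes rule

**Definition.** An estimator is a *log-concave Bayes rule* if, for each $i$,
$$\hat\beta_i=\frac{\int\beta\, e^{-|Y_i-X_i\beta|^2/2}\,\pi_i(\beta)\,d\beta}{\int e^{-|Y_i-X_i\beta|^2/2}\,\pi_i(\beta)\,d\beta},$$
where $\pi_i$ is an SLC density. It may depend on $n,m,p$, on the parameter set, and in any measurable way on the data $(X_k,Y_k)_{k\ne i}$ of the other groups.

This covers the posterior mean under any log-concave density for $\mathcal B$ that is invariant under changing the sign of a column. Indeed, the law of $\beta_i$ given the other groups' data is then even, and it is log-concave by Prékopa's theorem. All three priors in (1) are of this kind. The definition also covers empirical Bayes rules that learn $\lambda$, $\alpha$, or the whole convex penalty from the other groups.

**Theorem 1.** *Let $n\ge1$, $1\le s\le p$ and $m\le c\sqrt{sp}$. For every log-concave Bayes rule there is a matrix $\mathcal B$, whose columns are unit vectors with at most $s$ nonzero entries, such that*
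$$P\{L(\hat{\mathcal B},\mathcal B)\ge c\}\ge c .$$

At such a $\mathcal B$ the estimator $0$ has loss $1$, so the rule improves on it by at most a constant factor. The condition on $m$ has the right order, as the lassoes prior with $\alpha=1$ shows.

**Theorem 2.** *Let $b\ge1$ and $m\ge Cb\sqrt p$. Take $\pi_i(\beta)\propto e^{-\lambda\|\beta\|_1}$ with $\lambda=(mp/b)^{1/3}$. Then, for every $n$,*
$$\sup_{\mathcal B\in\Theta(b)}E\,L(\hat{\mathcal B},\mathcal B)\le C\Big(\frac{b^2p}{m^2}\Big)^{1/3}.$$

Taking $s=\lfloor b^2\rfloor$ in Theorem 1 gives the threshold.

**Corollary 1.** *Let $1\le b\le\sqrt p$, with $n$ arbitrary. If $m\le cb\sqrt p$, no log-concave Bayes rule is persistent over $\Theta(b)$. If $m/(b\sqrt p)\to\infty$, some log-concave Bayes rule is.*

The lasso, by comparison, needs only $b^2\log p=o(m)$; see, for example, [16]. We do not decide the case where $m$ is a large constant times $b\sqrt p$, and we do not claim that the exponent $1/3$ is optimal.

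### 2.2 A Bayesian perspective

The following heuristic explains the threshold. Suppose each coordinate has prior variance $v$. To the posterior, the irrelevant coordinates look like extra noise of variance $pv$. The data therefore favour the true vector by a log-likelihood of only about $m/(1+pv)$. A log-concave tail is at most exponential, so the prior charges about $b/\sqrt v$ or more for that vector. The data win only if
$$m\gtrsim b(1+pv)/\sqrt v\ge2b\sqrt p .$$
Lighter tails, such as those given by $\alpha>2$, cannot lower the charge. The mode escapes because it sets the irrelevant coordinates to zero instead of averaging over them.

The proof has to allow dependent coordinates and an arbitrary covariance. It rotates the sample so that all responses but one vanish. The vanishing responses turn the prior into another SLC law, and the effect of the remaining one can be studied in two dimensions.

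## 3 The group lasso and RING lasso priors

In Theorem 1 the groups have different supports, so they have little to teach each other. Now let them all use the same $s$ variables. We consider log-concave densities $\Pi$ on $\mathbb R^{p\times n}$ of two types.

- **(U)** $\Pi$ is invariant under changing the sign of any entry, and all entries have the same variance $v$.
- **(R)** $\Pi$ is invariant under $\mathcal B\mapsto O_1\mathcal BO_2$ for all orthogonal $O_1,O_2$. Again $v$ denotes the variance of an entry.

The lassoes and group lasso priors are of type (U). The RING lasso prior is of type (R), and so is the prior given by any higher power of the trace norm.

**Theorem 3.** *Let $1\le s\le p$ and $\log n\le m\le c\sqrt{sp}$. Let $\hat{\mathcal B}$ be the posterior mean under a prior of type (U) or (R). There is a matrix $\mathcal B$, vanishing outside its first $s$ rows, such that*
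$$P\{L(\hat{\mathcal B},\mathcal B)\ge c(1+pv)\}\ge1/2 .$$

The size of this $\mathcal B$ depends on the prior. The natural comparison is thus with restricted eigenvalue bounds, which are also uniform in the size of $\mathcal B$. For the group lasso these depend on $p$ only logarithmically [14].

For the RING lasso, a count of parameters in [2, Section 4.2] suggests that the problem is feasible when $s/m\to0$ and $sp/(nm)\to0$. Both conditions hold for $s=1$ and $n=p=m^3$. By Theorem 3, the Bayes rule is inconsistent there for every $\lambda$.

## 4 Priors that depend on the design

Theorem 1 allows $\pi_i$ to depend on everything except the data of group $i$. Allowing it to see $X_i$, though not $Y_i$, changes the answer.

**Theorem 4.** *Let $X$ be a fixed $m\times p$ matrix of rank $m<p$, with Moore–Penrose inverse $X^+$, and let $Q$ be the orthogonal projection on $\ker X$. Let $\delta:\mathbb R^m\to\mathbb R^p$ be continuous and odd. For all $R,\epsilon>0$ there is an SLC prior whose posterior mean satisfies*
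$$\sup_{|y|\le R}\big|\hat\beta(y)-X^+y-Q\delta(y)\big|\le\epsilon .$$

Thus log-concavity places essentially no restriction on the posterior mean in the $p-m$ directions that the design does not observe.

**Corollary 2.** *Let $b\ge1$, $m=o(p)$ and $b^2\log p=o(m)$, with $n$ arbitrary. There are SLC priors $\pi_i$, depending on the data only through $X_i$, whose posterior means are persistent over $\Theta(b)$.*

The posteriors constructed here have arbitrarily large variance, and we do not propose them for practical use. They show that the lower bound of Theorem 1 is due to choosing the prior without knowledge of the design. For fixed $b$, that restriction reduces the workable range from $\log p=o(m)$ to $p=O(m^2)$.

## A Appendix

### A.1 General results on log-concave laws

For an SLC law $\mu$ on $\mathbb R^d$ and $q\ge1$, put $\|w\|_{q,\mu}=\|\langle w,\cdot\rangle\|_{L_q(\mu)}$. The centroid body $Z_q(\mu)$ is the convex body with this support function. For a random vector $V$ we write $Z_q(V)$. The Euclidean unit ball is $B^d$.

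Surjective linear images and convolutions of SLC laws are SLC. Conditional laws are computed from log-concave versions of densities, always at interior points of the support. Besides standard Gaussian inequalities [19], we use four known facts.

- **(F1)** (Borell; see [3, Chapter 2].) $Z_q(\mu)\subset C(q/r)Z_r(\mu)$ for $q\ge r\ge1$. The $\mu$-mean of a seminorm is at most $C$ times its median.
- **(F2)** (Paouris [17]; see [3, Chapter 5].) For $1\le q\le d$,
$$\operatorname{vol}(Z_q(\mu))^{1/d}\le C\sqrt{q/d}\,(\det\operatorname{Cov}\mu)^{1/(2d)}.$$
- **(F3)** (The slicing theorem of Klartag and Lehec [13], building on Guan [10].) The density of $\mu$ is at most $C^d(\det\operatorname{Cov}\mu)^{-1/2}$.
- **(F4)** (See [15, Section 5].) An SLC density $h$ on $\mathbb R^2$ with identity covariance satisfies $c\,1\{|x|\le c\}\le h(x)\le Ce^{-c|x|}$.

The next three lemmas adapt familiar ideas about centroid bodies [3, 17] and super-Gaussian directions [12]. We prove the forms we need.

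**Lemma 1.** *There is an absolute $c_0>0$ with the following properties. Let $(V,F)$ be SLC in $\mathbb R^N\times\mathbb R$, and let $q\ge\max(N,2)$.*

*(a) If $y\in c_0Z_q(V)$, then $E(|F|^q\mid V=y)^{1/q}\le C\|F\|_{L_q}$.*

*(b) If $N=1$, then $E(|F|^q\mid V=0)^{1/q}$ and $\min_\tau\|F+\tau V\|_{L_q}$ agree up to absolute factors.*

*(c) If $N=1$ and $|t|\le c_0\|V\|_{L_2}$, then $|E(F\mid V=t)|\le C|t|\,\|F\|_{L_2}/\|V\|_{L_2}$.*

*Proof.* Let $h$ be the joint density and $f$ the density of $V$. Let $\mathcal K$ be the closure of $\{f\ge e^{-q}f(0)\}$. Then $f(0)\operatorname{vol}\mathcal K\le e^q$, and by log-concavity $f(y)\le f(0)e^{-q\|y\|_{\mathcal K}}$ outside $\mathcal K$. Since $q\ge N$,
$$E\|V\|_{\mathcal K}^q\le1+e^qN\int_0^\infty r^{N+q-1}e^{-qr}\,dr\le C^q .$$
Hence
$$Z_q(V)\subset C\mathcal K .\tag{2}$$

(a) By (2), $f(y)\ge e^{-q}f(0)$ if $c_0$ is small. Normalize $\|F\|_{L_q}=1$ and let $R\ge4$. Put $g(y')=\int_{|a|\le2}h(y',a)\,da$, so that $g\le f(0)$ and $\int g\ge1/2$. The Prékopa–Leindler inequality in the variable $a$ gives
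$$\int_{|a|\ge R/4}h\Big(\frac{y+y'}2,a\Big)da\ \ge\ \big[f(y)\,P(|F|\ge R\mid y)\,g(y')\big]^{1/2}\ \ge\ \big[e^{-q}P(|F|\ge R\mid y)\big]^{1/2}g(y').$$
Integrate over $y'$. The left side becomes $2^NP(|F|\ge R/4)\le2^N(4/R)^q$. Therefore $P(|F|\ge R\mid y)\le(C/R)^{2q}$, which implies (a).

(b) One inequality is (a) applied to $F+\tau V$ at $y=0$. For the other, let $\mathcal K'\subset\mathbb R^2$ be the closure of $\{h\ge e^{-q}h(0,0)\}$, and let $(0,r)$, $r>0$, be on its boundary. A supporting line there gives $\tau$ such that $|a+\tau y|\le r$ on $\mathcal K'$. By (2) in dimension two, $\|F+\tau V\|_{L_q}\le Cr$.

It remains to show that the conditional $L_q$ norm of $F$ is at least $cr$. We may assume it is at most $r$. By Markov's inequality, the conditional density $k$ then has $k(0)\ge1/(8r)$. Thus $k\ge e^{-q}/(8r)$ on $(-r,r)$, and $\int|a|^qk(a)\,da\ge(r/2)^qe^{-q}/8$.

(c) The linear regression of $F$ on $V$ satisfies the claimed bound. After subtracting it and rescaling, we may assume identity covariance. Let $c$ be the constant in (F4), let $0<t\le c/2$, and put $\theta=t/c$. Log-concavity along segments ending at $(c,0)$ and at $(-c,0)$ gives
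$$e^{-C\theta}\,h\Big(0,\frac a{1-\theta}\Big)\le h(t,a)\le e^{C\theta}\,h\Big(0,\frac a{1+\theta}\Big).$$
Both bounds are even in $a$. Hence
$$\Big|\int a\,h(t,a)\,da\Big|\le\big[e^{C\theta}(1+\theta)^2-e^{-C\theta}(1-\theta)^2\big]\int|a|\,h(0,a)\,da\le Ct .$$
By (F4), $f(t)$ is bounded below. Negative $t$ follow by symmetry. ∎

**Lemma 2.** *There is an absolute $\eta\in(0,1)$ with the following property. Let $\nu$ be SLC on $\mathbb R^d$ with covariance at most $vI$. Let $q\ge1$ and $r=\sqrt v\max(\sqrt q,\,q/\sqrt d)$. If $\xi$ is Gaussian with covariance at least $I/(512d)$, then*
$$P\big\{\xi\in\eta\,(r^{-1}Z_q(\nu)+B^d)\big\}\le1/10 .$$

*Proof.* Suppose $q\le d$, and let $\nu'=\nu*N(0,vI)$. By Jensen's inequality, $Z_q(\nu')$ contains both $Z_q(\nu)$ and $c\sqrt{qv}\,B^d$. So (F2) gives
$$\operatorname{vol}(Z_q(\nu)+rB^d)\le(Cr/\sqrt d)^d .$$
For $q>d$ the same bound follows from the case $q=d$, since by (F1)
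$$Z_q(\nu)+rB^d\subset C(q/d)\big(Z_d(\nu)+\sqrt{vd}\,B^d\big).$$
The density of $\xi$ is at most $(C\sqrt d)^d$, so the probability is at most $(C\eta)^d$. ∎

**Lemma 3.** *Let $\mu$ be SLC on $\mathbb R^p$, and suppose $\|w\|_{2,\mu}\ge\sqrt v\,|w|$ on a subspace $H$ of dimension $d$. Let $g$ be standard Gaussian in $H$, let $x_0\in\mathbb R^p$, and let $2\le q\le d$. Then*
$$P\big\{\|x_0+g\|_{q,\mu}\ge c\sqrt{qdv}\big\}\ge1/4 .$$

*Proof.* Draw $J=\lceil e^q\rceil$ independent points $\theta_j$ from the projection of $\mu$ on $H$. By (F3), their density is at most $(C/\sqrt v)^d$. A given pair is therefore within distance $c\sqrt{dv}$ with probability at most $e^{-3d}$. With probability at least $1/2$, no pair is that close. Sudakov's inequality gives
$$c\sqrt{qdv}\le E\max_j\langle g,\theta_j\rangle\le J^{1/q}\,E\|g\|_{q,\mu}.$$
By (F1), the median of $\|g\|_{q,\mu}$ is at least $c\sqrt{qdv}$. Finally, $2\|g\|_{q,\mu}\le\|x_0+g\|_{q,\mu}+\|x_0-g\|_{q,\mu}$, and the last two terms have the same law. ∎

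### A.2 Proofs of Section 2

**Proof of Theorem 1.** Put $\kappa=m/\sqrt{sp}$, so that $1/p\le m/p\le\kappa$. Let $S$ be a uniformly random $s$-subset of $\{1,\dots,p\}$. Let $G\sim N(0,I/s)$ in $\mathbb R^S$, and set $u=G/|G|$. We prove that for one group, a fixed SLC prior $\pi$, true vector $u$ and small $\kappa$,
$$P\{|\hat\beta-u|\ge c\}\ge1/100 .\tag{3}$$

This suffices. Draw the $n$ columns independently from the law of $u$. Then $\pi_i$ is independent of $(\beta_i,X_i,\varepsilon_i)$, so (3) holds for every group. The fraction of groups with error at least $c$ has mean at least $1/100$, so it is at least $1/200$ with probability at least $1/200$. The same is then true for some fixed $\mathcal B$.

*Step 1: rotating the sample.* Put $A_\gamma=I-(1-\gamma)uu^{\mathsf T}$. Given $u$ and $Y$, row $j$ of $X$ is $N(Y_ju/2,\,I-uu^{\mathsf T}/2)$, and the rows are independent. This covariance is $A_\gamma^2$ for both values $\gamma=\pm\gamma_0$, where $\gamma_0=2^{-1/2}$.

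Apply to $(X,Y)$ an orthogonal map taking $Y$ to $(t,0,\dots,0)^{\mathsf T}$, where $t=|Y|$. The posterior is unchanged. We may therefore generate the first row of the design as
$$x=tu/2+A_\gamma g,$$
and the other $m-1$ rows as $X'A_\gamma$. Here $g$ and $X'$ are standard Gaussian, $t^2\sim2\chi^2_m$, and $\gamma$ is uniform on $\{\pm\gamma_0\}$. The variables $X'$, $(S,G)$, $\gamma$, $t$, $g$ are independent.

For real $\gamma$, define the SLC law
$$\mu_\gamma(d\beta)\propto\pi(\beta)\,e^{-|X'A_\gamma\beta|^2/2}\,d\beta .$$
Let $\beta\sim\mu_\gamma$ and $\zeta\sim N(0,1)$ be independent. Then
$$\hat\beta=E(\beta\mid V=t),\qquad V=\langle x,\beta\rangle+\zeta .\tag{4}$$
The law $\mu_1$ depends on $X'$ only. In particular, it is independent of $u$.

*Step 2: a direction in which $\mu_1$ is thin.* Fix $X'$. Let $v$ be the $\lceil p/2\rceil$-th smallest eigenvalue of $\operatorname{Cov}\mu_1$, and let $P_0$ project on the span of the $\lceil p/2\rceil$ lowest eigenvectors. There is also a subspace $H$, of dimension at least $p/2$, on which $\|w\|_{2,\mu_1}\ge\sqrt v|w|$. Set
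$$q=\max\{2,\ Km/(1+pv)\},$$
where the absolute constant $K$ is chosen in Step 4.

Let $M$ be the $S\times S$ block of $P_0$. Its eigenvalues lie in $[0,1]$, and $E\operatorname{tr}M\ge s/2$. So $\operatorname{tr}M\ge s/4$ with probability at least $1/3$. On this event, the eigenvectors of $M$ with eigenvalues at least $1/8$ span a space $\mathcal F\subset\mathbb R^S$ of dimension $d\ge s/8$.

Let $T=P_{\mathcal F}P_0$, where $P_{\mathcal F}$ projects on $\mathcal F$. The image $\nu$ of $\mu_1$ under $T$ has covariance at most $vI$. The vector $TG=P_{\mathcal F}MG$ has covariance at least $I/(64s)\ge I/(512d)$. By Lemma 2 and separation, with conditional probability at least $9/10$ there is a unit vector $w_0\in\mathcal F$ with
$$\langle w_0,TG\rangle>\eta\,(\|w_0\|_{q,\nu}/r+1),$$
where $r$ is as in that lemma. Also, $|G|\le2$ with probability at least $3/4$. Put $w=T^{\mathsf T}w_0$. With probability at least $1/6$ over $(S,G)$, we have found $w$ such that
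$$|w|\le1,\qquad\langle w,u\rangle\ge\eta/2,\qquad\|w\|_{q,\mu_1}\le C\sqrt v\max(\sqrt q,\,q/\sqrt s).\tag{5}$$

*Step 3: passing from $\mu_1$ to $\mu_\gamma$.* Fix such an $(S,G)$. We claim:

(i) there is $\tau\in\mathbb R$ such that $w_\gamma=w-\tau(1-\gamma)u$ satisfies $\|w_\gamma\|_{q,\mu_\gamma}\le C\|w\|_{q,\mu_1}$ for every $\gamma$;

(ii) for every $\gamma$, the bound $\|a\|_{2,\mu_\gamma}\ge c\|a\|_{2,\mu_1}$ holds for all $a$ in a subspace of codimension at most one.

If $m=1$, then $\mu_\gamma=\pi$ and both claims are trivial. Otherwise $X'u\ne0$ almost surely, and
$$\pi(\beta)\exp\{-|X'\beta+zX'u|^2/2\}$$
is, after normalization, an SLC density of $(\beta,z)\in\mathbb R^{p+1}$. Under this law, $\mu_\gamma$ is the conditional law of $\beta$ given $V_\gamma=0$, where $V_\gamma=z+(1-\gamma)\langle u,\beta\rangle$. Lemma 1(b) gives, for all $a$ and $\gamma$,
$$\|a\|_{q,\mu_\gamma}\asymp\min_\tau\|\langle a,\beta\rangle+\tau V_\gamma\|_{L_q},\tag{6}$$
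with absolute constants. The same holds with $q$ replaced by $2$.

For (i), take the minimizing $\tau$ for $a=w$ and $\gamma=1$, and note that
$$\langle w,\beta\rangle+\tau V_1=\langle w_\gamma,\beta\rangle+\tau V_\gamma .$$
For (ii), suppose $\langle a,\beta\rangle$ is uncorrelated with $V_\gamma$, which is one linear condition on $a$. Then (6) gives $\|a\|_{2,\mu_\gamma}\ge c\|\langle a,\beta\rangle\|_{L_2}\ge c\|a\|_{2,\mu_1}$.

Let $\alpha_\gamma=\langle w_\gamma,u\rangle$. We have
$$(1+\gamma_0)\alpha_{\gamma_0}-(1-\gamma_0)\alpha_{-\gamma_0}=2\gamma_0\langle w,u\rangle .$$
Moreover, $w_\gamma$ and $w$ have the same component orthogonal to $u$. Hence, with probability at least $1/2$ over $\gamma$,
$$|\alpha_\gamma|\ge\eta/3,\qquad|w_\gamma|\le1+|\alpha_\gamma| .\tag{7}$$

*Step 4: the remaining observation.* Fix such a $\gamma$. With probability at least $1/2$, $t\le2\sqrt m$.

Intersect $H$ with $u^\perp$ and with the subspace in (ii). For small $\kappa$, the resulting space $H'$ has dimension at least $p/2-2\ge p/4\ge q$. The projection of $x$ on $H'$ is standard Gaussian and independent of the rest of $x$. By Lemma 3, $\|x\|_{q,\mu_\gamma}\ge c\sqrt{qpv}$ with probability at least $1/4$ over $g$.

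By Jensen's inequality, $\|V\|_{L_q}$ is at least $\|x\|_{q,\mu_\gamma}$ and at least $\|\zeta\|_{L_q}\ge c\sqrt q$. So, on this event,
$$\|V\|_{L_q}\ge c_1\sqrt{q(1+pv)}\ge c_1\sqrt{Km},$$
where $c_1$ does not depend on $K$. Choose $K$ with $c_0c_1\sqrt K\ge2$. Then $t\le c_0\|V\|_{L_q}$.

*Step 5: conclusion.* Apply Lemma 1 to (4) with $F=\langle w_\gamma,\beta\rangle$, using (5) and (i). If $q>2$, then $vq\le K\kappa$ and $\sqrt v\,q/\sqrt s\le K\kappa$. Part (a) then gives $|\langle w_\gamma,\hat\beta\rangle|\le C\sqrt\kappa$. If $q=2$, part (c) gives
$$|\langle w_\gamma,\hat\beta\rangle|\le C\sqrt{vm/(1+pv)}\le C\sqrt\kappa .$$
For small $\kappa$, this is at most $|\alpha_\gamma|/2$. By (7),
$$|\hat\beta-u|\ge\frac{|\alpha_\gamma|}{2(1+|\alpha_\gamma|)}\ge\frac\eta8 .$$
The events used have joint probability at least $\frac16\cdot\frac12\cdot\frac12\cdot\frac14>\frac1{100}$, which proves (3). ∎

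**Proof of Theorem 2.** We use translated priors, as in Dalalyan and Tsybakov [7], and an exponential inequality of the kind used by Zhang [20]. It suffices to treat one group, with true vector $\beta$. Let $\pi_\lambda$ be the Laplace prior, and put
$$\ell(\theta)=\tfrac12|Y-X\theta|^2-\tfrac12|\varepsilon|^2,\qquad\Psi(\theta)=\sum_j\min\{|\lambda\theta_j|,\,|\lambda\theta_j|^2\}.$$
Under the translate of $\pi_\lambda$ centred at $\theta$, the mean of $\ell$ is $\ell(\theta)+|X|^2/\lambda^2$. The Kullback–Leibler divergence of this translate from $\pi_\lambda$ is
$$\sum_j\big(|\lambda\theta_j|-1+e^{-|\lambda\theta_j|}\big)\le\Psi(\theta).$$

The posterior $\mu$ minimizes $\int\ell\,d\mu+\mathrm{KL}(\mu\|\pi_\lambda)$. By Jensen's inequality, $\int\ell\,d\mu\ge\ell(\hat\beta)$. By the Donsker–Varadhan inequality, for $|a_j|<1$,
$$\mathrm{KL}(\mu\|\pi_\lambda)\ge\sum_j\{a_j\lambda\hat\beta_j+\log(1-a_j^2)\}.$$
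With $a_j=\operatorname{sgn}(\hat\beta_j)\min(|\lambda\hat\beta_j|,1)/4$, the right side is at least $\Psi(\hat\beta)/8$. Comparing $\mu$ with the translate centred at $\beta$ gives
$$\ell(\hat\beta)+\Psi(\hat\beta)/8\le\lambda b+|X|^2/\lambda^2 .$$
Now let $\mu'$ be the translate of the wider law $\pi_{\lambda/16}$ centred at $\hat\beta$. Its divergence from $\pi_{\lambda/16}$ is at most $\Psi(\hat\beta)/16$. Hence
$$\tfrac12\int\ell\,d\mu'+\mathrm{KL}(\mu'\|\pi_{\lambda/16})\le\tfrac12\big(\lambda b+257|X|^2/\lambda^2\big).\tag{8}$$

A Gaussian integral gives $Ee^{-\ell(\theta)/2}=e^{-D(\theta)}$, where $D(\theta)=\frac m2\log(1+|\theta-\beta|^2/4)$. So $W=\log\int e^{D-\ell/2}\,d\pi_{\lambda/16}$ satisfies $Ee^W=1$. By Donsker–Varadhan again, $\int D\,d\mu'$ is at most $W$ plus the left side of (8). Since $\mu'$ is symmetric about $\hat\beta$, we also have $\int D\,d\mu'\ge D(\hat\beta)/2$. Therefore
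$$1+|\hat\beta-\beta|^2/4\le\exp\Big\{\frac{4W}m+\frac{2\lambda b}m+\frac{514|X|^2}{m\lambda^2}\Big\}.$$

Our choice of $\lambda$ gives $\lambda b/m=p/\lambda^2=(b^2p/m^2)^{1/3}$. By assumption this is small and $m\ge8$. Thus $Ee^{8W/m}\le1$, while $|X|^2\sim\chi^2_{mp}$. By the Cauchy–Schwarz inequality, the right side has mean at most $\exp\{C(b^2p/m^2)^{1/3}\}$. ∎

### A.3 Proofs of Section 3

**Proof of Theorem 3.** Let $N=nm$ and $\kappa=m/\sqrt{sp}$. Put $d_*=\min(n,p)$ and $d^*=\max(n,p)$. In both cases $\operatorname{Cov}\Pi=vI$. Define $\|W\|_\circ$ as the largest absolute entry of $W$ in case (U), and as $\|W\|_{\rm op}/\sqrt{d^*}$ in case (R). Let $\mathcal B'$ denote a draw from $\Pi$.

*Step 1: a subset of $Z_N(\Pi)$.* We show that
$$Z_N(\Pi)\supset c\sqrt v\,\{W:\ \|W\|_\circ\le1,\ |W|\le\sqrt N\}.\tag{9}$$
Fix $W$ in the set in braces, and a matrix $A$ with $\langle A,W\rangle\ge0$.

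In case (U), Jensen's inequality, (F1) and the contraction principle give
$$\|A\|_{N,\Pi}\ge c\sqrt v\,\|\langle A,\mathcal E\rangle\|_{L_N},$$
where $\mathcal E$ has independent random signs as entries. Let $a_1\ge a_2\ge\cdots$ be the absolute entries of $A$. By Hitczenko's inequality [11],
$$\|\langle A,\mathcal E\rangle\|_{L_N}\ge c\Big\{\sum_{j\le N}a_j+\sqrt N\Big(\sum_{j>N}a_j^2\Big)^{1/2}\Big\}\ge c\langle A,W\rangle .$$

In case (R), put $\phi(M)=\|\langle A,O_1MO_2\rangle\|_{L_N}$, with independent Haar matrices $O_1,O_2$. This seminorm depends only on the singular values of $M$. So, with $J$ the rectangular identity matrix,
$$\phi(J)\,|||M|||_1/d_*\le\phi(M)\le\phi(J)\,\|M\|_{\rm op}.$$
By Urysohn's inequality, the unit ball of the trace norm has volume at most $(C/\sqrt{d_*np})^{np}$. With (F3), this gives $E|||\mathcal B'|||_1\ge cd_*\sqrt{vd^*}$. Hence $\|A\|_{N,\Pi}\ge c\sqrt{vd^*}\,\phi(J)$.

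To bound $\phi(J)$ from below, consider the event
$$\{\Gamma:\ \|\Gamma\|_{\rm op}\le9\sqrt{d^*},\ \langle A,\Gamma\rangle\ge\langle A,W\rangle\}.$$
It has probability at least $1/4$ under $N(W,I)$. By Cauchy–Schwarz, it has probability at least $e^{-N}/16$ under $N(0,I)$. For standard Gaussian $\Gamma$, rotation invariance now gives
$$9\sqrt{d^*}\,\phi(J)\ge\big\|\langle A,\Gamma\rangle1\{\|\Gamma\|_{\rm op}\le9\sqrt{d^*}\}\big\|_{L_N}\ge c\langle A,W\rangle .$$
This proves (9).

*Step 2: a dense explanation of the data.* Let $\rho=\max(1,c_2\sqrt{pv})$, with $c_2$ a small constant. Draw the entries in the first $s$ rows of $\mathcal B$ independently from $N(0,\rho^2/s)$, and set the others to zero. We show that, with probability at least $9/10$, there is $W=(w_1,\dots,w_n)$ with
$$X_iw_i=X_i\beta_i\ \text{ for all }i,\qquad\|W\|_\circ\le C\rho/\sqrt p,\qquad|W|\le C\rho\sqrt{N/p}.\tag{10}$$
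Since $\log n\le m\le\kappa p$, each Gaussian bound below holds, simultaneously in $i$, with probability at least $0.99$. First,
$$|\mathcal B|^2\le C\rho^2n,\qquad\|\mathcal B\|_{\rm op}\le C\rho(1+\sqrt{n/s}),\qquad|\beta_i|\le C\rho(1+\sqrt{m/s})\le C\rho\sqrt{p/m}.$$

In case (U), Gordon's inequality and Gaussian concentration give $\|X_i^{\mathsf T}z\|_1\ge cp|z|$ for all $z$. Also $|X_i\beta_i|\le C\sqrt m|\beta_i|$. By duality, there is a solution $w_i$ with $\|w_i\|_\infty\le C\sqrt m|\beta_i|/p$. This implies (10).

In case (R), let $w_i$ be the projection of $\beta_i$ on the row space of $X_i$. Then
$$w_i=\alpha_i\beta_i+\sqrt{\alpha_i(1-\alpha_i)}\,|\beta_i|\,e_i,\qquad|w_i|^2=\alpha_i|\beta_i|^2 .$$
Here $\alpha_i\sim\mathrm{Beta}(m/2,(p-m)/2)$, so $\alpha_i\le Cm/p$. Given $\mathcal B$, the $e_i$ are independent and uniform on the unit spheres of $\beta_i^\perp$. They are $C/\sqrt p$-sub-Gaussian, so $\|(e_1,\dots,e_n)\|_{\rm op}\le C\sqrt{d^*/p}$. Thus
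$$\|W\|_{\rm op}\le C\rho\big\{(m/p)(1+\sqrt{n/s})+\sqrt{d^*/p}\big\}\le C\rho\sqrt{d^*/p},$$
and (10) follows again.

*Step 3: conclusion.* Given the designs, let $V=(X_i\beta_i'+\zeta_i)_{i\le n}\in\mathbb R^N$, with independent standard Gaussian $\zeta_i$. Put $q=KN$ for a large constant $K$. By Jensen's inequality, the convex set $Z_q(V)$ contains $c\sqrt q\,B^N$. It also contains $(X_iw_i)_{i\le n}$ for every $W\in Z_N(\Pi)$.

We claim that the observed $Y=(Y_i)_{i\le n}$ lies in $c_0Z_q(V)$ with probability at least $4/5$. If $\rho=1$, this follows from $E|Y|^2=2N$ for large $K$. Otherwise $\rho=c_2\sqrt{pv}$. For small $c_2$, (9) and (10) put $(X_i\beta_i)_{i\le n}$ in $\frac12c_0Z_q(V)$. For large $K$, the noise lies in the same set with probability at least $9/10$. This proves the claim.

On this event, Lemma 1(a), applied to every linear functional of $\mathcal B'$, gives $\hat{\mathcal B}\in CZ_q(\Pi)$.

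Let $\nu$ be the marginal of $\Pi$ on the first $s$ rows. Apply Lemma 2 with $d=ns$ and $\xi=\mathcal B/(\rho\sqrt n)$. Here
$$r\le C\sqrt{npv}\,\max(\sqrt{m/p},\,\kappa)\le C\sqrt\kappa\,\rho\sqrt n .$$
For small $\kappa$, the first $s$ rows of $\hat{\mathcal B}/(\rho\sqrt n)$ therefore lie in $\eta r^{-1}Z_q(\nu)$. With probability at least $9/10$, $\xi$ is at distance more than $\eta$ from this set. So $L\ge\eta^2\rho^2\ge c(1+pv)$ with probability at least $7/10$. The same holds for some fixed $\mathcal B$. ∎

### A.4 Proofs of Section 4

**Proof of Theorem 4.** Use the coordinates $z=X\beta$ and $w=Q\beta$, so that $\beta=X^+z+w$. By the Weierstrass theorem, there is an odd polynomial map $P:\mathbb R^m\to\ker X$ within $\epsilon/2$ of $Q\delta$ on $\{|y|\le R\}$.

Gaussian convolution changes a polynomial only by terms of lower degree, and it preserves oddness. Hence there is an odd polynomial map $D:\mathbb R^m\to\ker X$ with $E\,D(y+\zeta)=P(y)$ for $\zeta\sim N(0,I)$. Define
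$$\pi(z,w)\propto\exp\Big\{-\frac{|z|^2}{2a^2}-\frac{|w-D(z)|^2}{2M^2}\Big\}\,1\{|z|\le a,\ |w|\le M^{3/2}\}.$$
This density is even and has convex support. On the support, the second derivative of $-\log\pi$ in the direction $(\dot z,\dot w)$ is
$$\frac{|\dot z|^2}{a^2}+\frac{|\dot w-D'(z)\dot z|^2}{M^2}-\frac{\langle w-D(z),\,D''(z)[\dot z,\dot z]\rangle}{M^2}\ \ge\ \big(a^{-2}-C_{a,D}M^{-1/2}\big)|\dot z|^2$$
for $M\ge1$, where $C_{a,D}$ does not depend on $M$. So, for fixed $a$, $\pi$ is log-concave when $M$ is large.

Given $z$, the variable $w$ is $N(D(z),M^2I)$, truncated about $M^{1/2}$ standard deviations from its centre. As $M\to\infty$, the mass removed by truncation tends to $0$, and the conditional mean tends to $D(z)$. Both limits are uniform on $|z|\le a$.

The likelihood involves only $z$. So $\hat\beta(y)$ tends, uniformly in $y$, to the mean of $X^+z+D(z)$ under the density proportional to
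$$e^{-|z|^2/(2a^2)-|y-z|^2/2}\,1\{|z|\le a\}.$$
As $a\to\infty$, this mean tends to $X^+y+P(y)$ uniformly on $|y|\le R$. Choose $a$ large, and then $M$. ∎

**Proof of Corollary 2.** Let $\delta_i$ be the lasso for the design $X_i$, with penalty $C\sqrt{m\log p}\,\|\beta\|_1$. For almost every design it is unique, odd and continuous in $y$. Its mean squared error tends to zero uniformly on the $\ell_1$ ball when $b^2\log p=o(m)$. This is the standard weak sparsity bound [16]. On the exceptional event, whose probability is at most $p^{-10}+Ce^{-cm}$, use $\|\delta_i\|_1\le b+|\varepsilon_i|^2$.

Choose $R$ so that $\max_i|Y_i|\le R$ with probability tending to one, uniformly over $\Theta(b)$. Apply Theorem 4 with $\epsilon\to0$. The prior can be chosen measurably in $X_i$, because rational polynomials composed with $Q$, and integer $a$ and $M$, suffice. Finally,
$$|X_i^+Y_i+Q_i\delta_i(Y_i)-\beta_i|^2=|X_i^+\varepsilon_i|^2+|Q_i(\delta_i(Y_i)-\beta_i)|^2,$$
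and $E|X_i^+\varepsilon_i|^2=m/(p-m-1)\to0$. Average over $i$ and apply Markov's inequality. ∎

## References

1. A. Bhattacharya, D. Dunson, D. Pati and N. Pillai. Sub-optimality of some continuous shrinkage priors. arXiv:1605.05671, 2016.
2. N. Bochkina and Y. Ritov. Sparse empirical Bayes analysis (SEBA). arXiv:0911.5482, 2009.
3. S. Brazitikos, A. Giannopoulos, P. Valettas and B.-H. Vritsiou. *Geometry of Isotropic Convex Bodies*. AMS, 2014.
4. I. Castillo, J. Schmidt-Hieber and A. van der Vaart. Bayesian linear regression with sparse priors. *Ann. Statist.* 43, 2015.
5. M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* 50, 2022.
6. A. Dalalyan, E. Grappin and Q. Paris. On the exponentially weighted aggregate with the Laplace prior. *Ann. Statist.* 46, 2018.
7. A. Dalalyan and A. Tsybakov. Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. *Mach. Learn.* 72, 2008.
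8. E. Greenshtein. Best subset selection, persistence in high-dimensional statistical learning and optimization under $l_1$ constraint. *Ann. Statist.* 34, 2006.
9. E. Greenshtein and Y. Ritov. Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. *Bernoulli* 10, 2004.
10. Q. Guan. A note on Bourgain's slicing problem. arXiv preprint, 2024.
11. P. Hitczenko. Domination inequality for martingale transforms of a Rademacher sequence. *Israel J. Math.* 84, 1993.
12. B. Klartag. Super-Gaussian directions of random vectors. In *Geometric Aspects of Functional Analysis*, Springer, 2017.
13. B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. arXiv:2412.15044, 2024.
14. K. Lounici, M. Pontil, A. Tsybakov and S. van de Geer. Taking advantage of sparsity in multi-task learning. *COLT*, 2009.
15. L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 2007.
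16. S. Negahban, P. Ravikumar, M. Wainwright and B. Yu. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.* 27, 2012.
17. G. Paouris. Concentration of mass on convex bodies. *Geom. Funct. Anal.* 16, 2006.
18. V. Ročková. Adaptive Bayesian predictive inference in high-dimensional regression. arXiv:2309.02369, 2023.
19. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
20. T. Zhang. From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* 34, 2006.
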